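# Short Proofs for the $p$-Median Model of Assortment and Trim Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the assortment problem of Arbib and Marinelli, rectangular items are cut from a limited number of stock sizes, and each stock yields items of one size only. Their main theorem bounds the relative increase in total stock area that results from tying each item size to a single stock size, a restriction that leads to a $p$-median model. We obtain this theorem by multiplying each demand constraint by one number and adding up. The same computation bounds the error by the largest relative overproduction, a smaller quantity that is attained on an infinite family of instances. We also shorten the proof that the problem is NP-hard, with or without the restriction.

*Key words:* Trim Loss Minimization, Assortment Problem, $p$-Median Problem, Approximation.

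## 1 Introduction

A plant that makes its own large sheets (*stocks*) and then cuts them into small parts (*items*) must decide which few stock sizes to keep. Arbib and Marinelli [1] studied this question in a glass plant. They made it practical to solve by requiring all the items of one size to come from stocks of one size. The requirement has a price.

**Example 1** *Five unit squares are needed, and stocks of sizes $1\times2$ and $1\times3$ are allowed. One stock of each size gives exactly five squares. Either size alone gives six, so both the output and the area used rise by one fifth.*

The main theorem of [1] (Theorem 4 there) bounds this price by a ratio that, for fixed sizes, tends to zero as the smallest demand grows. The aim of this paper is a simpler proof, suggested by the example: the relative increase in area never exceeds the largest relative overproduction.

Earlier work is discussed in §1.1. Section 2 states the problem and its integer formulation (§2.1), proves the main theorem (§2.2), draws a sharp bound for the $p$-median model from the proof (§2.3), and closes with a short proof of NP-hardness (§2.4).

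### 1.1 Related work

The proof in [1] is already elementary. For each item it selects the stock with the least area per piece among those that an optimal solution uses for that item. It then splits each demand among the stocks, bounds the new cost from above and the optimum from below, and estimates a quotient of two sums.

We keep two of its ideas: use only stock sizes that are already in use, and round up by less than one stock. However, we select the stock by total area, as the $p$-median model does, and compare the two solutions directly. The splitting of demands, the separate lower bound on the optimum and the quotient estimate are then unnecessary. The comparison is an instance of the standard fact that a minimum is at most a weighted mean. Selection by total value in place of density is known for the integer knapsack problem, see Kohli and Krishnamurti [7].

The glass application is also treated in [2]. An asymptotically exact method for a more general cost model is given in [3], and glass defects are considered in [4]. For [2]–[4] we rely on the abstracts, so our comparisons of proofs are with [1].

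NP-hardness is proved in [1, Theorem 8] from Set Covering, by means of primes, least common multiples and a linear diophantine equation. We borrow its idea of encoding incidence by divisibility and asking for zero trim loss. Starting from Vertex Cover, we need only a set of integers none of which divides the product of two others. Such sets were studied by Erdős [5], and a short interval of consecutive integers is one.

## 2 Problem formulation and proofs

Let $I$ and $J$ be finite nonempty sets of distinct item sizes and distinct stock sizes. A size is a pair (width, height) of positive integers. Item $i$ has a positive integer demand $d_i$, and two integers $p,q$ are given.

**Problem 2** *Meet all demands, cutting items of only one size from each stock, so that*

*(i) the stocks used have at most $q$ distinct widths;*

*(ii) the stocks used have at most $p$ distinct sizes;*

*(iii) their total area is minimum.*

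### 2.1 The integer formulation

Let $c_j$ be the area of stock $j$, and let $a_{ij}$ be the largest number of items $i$ that one such stock yields. Pairs with $a_{ij}=0$ are useless, and are left out of all sums, minima and maxima. If $x_{ij}$ stocks of size $j$ are cut into items $i$, the problem is

$$\min\; c(x)=\sum_{i\in I}\sum_{j\in J}c_jx_{ij} \tag{1}$$

$$\sum_{j\in J}a_{ij}x_{ij}\ge d_i\qquad\text{for } i\in I \tag{2}$$

$$x_{ij}\ge0,\ \text{integer} \tag{3}$$

together with (i) and (ii). These two conditions depend only on the set of stock sizes used, and they remain true when that set shrinks.

Put $M_{ij}=\lceil d_i/a_{ij}\rceil$. The *run* $(i,j)$ meets the whole demand for item $i$ with $M_{ij}$ stocks of size $j$. It has area $c_jM_{ij}$ and yields $a_{ij}M_{ij}<d_i+a_{ij}$ items. (The program in [1] also imposes $x_{ij}\le M_{ij}$. This holds for every optimal solution and for every solution constructed below.)

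### 2.2 The price of a single stock size

The restriction introduced in [1] is the following.

**Assumption 2.1** *All the items of any given size are cut from stocks of a single size.*

Let

$$d=\min_{i}d_i,\qquad \gamma=\min_{i,j}\frac{c_j}{a_{ij}},\qquad C=\max_{j}c_j .$$

**Theorem 3** (Arbib and Marinelli) *For every optimal solution $x^*$ of Problem 2, some feasible solution $x$ satisfies Assumption 2.1 and*

$$\frac{c(x)-c(x^*)}{c(x^*)}\le\frac{C}{\gamma d}. \tag{4}$$

*Proof.* Put $\varepsilon=C/(\gamma d)$. Since $a_{ij}\le C/\gamma\le\varepsilon d_i$, every run satisfies

$$a_{ij}M_{ij}\le(1+\varepsilon)\,d_i. \tag{5}$$

Let $x$ make each item $i$ by a run $(i,j)$ of least area among those with $x^*_{ij}>0$, and call this area $f_i$. No new stock size is used, so $x$ is feasible. Multiply constraint (2) for $x^*$ by $f_i$, and use the minimality of $f_i$ and then (5):

$$d_i f_i\;\le\;\sum_{j}a_{ij}x^*_{ij}\cdot c_jM_{ij}\;\le\;(1+\varepsilon)\,d_i\sum_{j}c_jx^*_{ij}.$$

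Cancel $d_i$ and sum over $i$ to get $c(x)\le(1+\varepsilon)\,c(x^*)$. $\square$

### 2.3 A sharp bound for the $p$-median model

Under Assumption 2.1, once the stock sizes are chosen, each item is best made by its cheapest available run. Problem 2 thus becomes the $p$-median model

$$\min_{S}\ \sum_{i\in I}\ \min_{j\in S}\ c_jM_{ij}, \tag{6}$$

where $S\subseteq J$ has at most $p$ sizes and at most $q$ widths, and an empty minimum is $+\infty$. Let

$$\rho=\max_{i,j}\frac{a_{ij}M_{ij}-d_i}{d_i}$$

be the largest relative overproduction of a run. Each numerator is less than $a_{ij}\le C/\gamma$, so $\rho<C/(\gamma d)$.

The proof of Theorem 3 uses the value of $\varepsilon$ only to obtain (5), which also holds with $\varepsilon=\rho$. Hence we have

**Corollary 4** *If Problem 2 has an optimal solution $x^*$, the value of (6) lies between $c(x^*)$ and $(1+\rho)\,c(x^*)$. In particular, for fixed item and stock sizes, the relative error in total area tends to zero as $d\to\infty$.*

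**Proposition 5** *The upper bound of Corollary 4 is attained on infinitely many instances with $\rho>0$. The right-hand side of (4) cannot be multiplied by any constant smaller than 1.*

*Proof.* For an integer $t\ge2$, take a single item size $1\times1$ with demand $t^2+1$, stock sizes $1\times t$ and $1\times(t+1)$, and $p=2$, $q=1$. Using $t-1$ stocks of the first size and one of the second wastes nothing, so the optimum is $t^2+1$. Both runs have area and yield $t(t+1)$. The relative error is therefore $(t-1)/(t^2+1)=\rho$. Its ratio to $C/(\gamma d)=(t+1)/(t^2+1)$ tends to 1. $\square$

### 2.4 A short proof of hardness

The other theorem of [1] can be simplified as well. We use the NP-completeness of Vertex Cover [6]: given a simple graph and an integer $k$, decide whether some set of at most $k$ vertices meets every edge.

**Theorem 6** (Arbib and Marinelli) *With or without Assumption 2.1, Problem 2 is NP-hard.*

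*Proof.* Take a graph with $n$ vertices and $m\ge1$ edges, and name the vertices $n^2+1,\dots,n^2+n$. For any vertices $j,u,v$,

$$j\mid uv\iff j\in\{u,v\}, \tag{7}$$

because $uv\equiv(u-j)(v-j)\pmod j$ and $|(u-j)(v-j)|<n^2<j$.

Let $L$ be the product of all the vertices, a number of $O(n\log n)$ bits. Set $p=k$ and $q=1$, and create

- for each vertex $j$, a stock of size $1\times L/j$;
- for each edge $\{u,v\}$, an item of size $1\times L/(uv)$ with demand $uv$.

The item sizes are distinct by (7). The demanded items have total area $mL$, and we ask whether stocks of total area at most $mL$ suffice.

Given a cover with at most $k$ vertices, make each item $\{u,v\}$ from the stock of an endpoint in the cover, say $u$. Such a stock yields $v$ items, so $u$ of them meet the demand, with area $L$. This solution is feasible, satisfies Assumption 2.1 and has area $mL$.

Conversely, any solution of area at most $mL$ wastes nothing. If it cuts item $\{u,v\}$ from stock $j$, the ratio $uv/j$ of their areas is therefore an integer, and $j\in\{u,v\}$ by (7). So the at most $k$ stock sizes used form a vertex cover. $\square$
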